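# Multivariate Total Positivity Allows Subquadratic Selection of Near-Optimal Copula Trees

Claude

*Autonomous unpublished manuscript*

## Abstract

We study the cost of selecting a tree-structured copula model for $d$ variables when the data need not come from a tree. We start with a structural theorem. If a binary vector is multivariate totally positive (MTP2), then $h$ nats of side information give its coordinates only polynomially many (in $h$) well-separated conditional means. In general there can be exponentially many. We then turn this into an algorithm. For every fixed $\varepsilon>0$ and every density that is MTP2 up to reversal of variables, $O(\log d)$ samples and $O(d^{1.8})$ arithmetic operations suffice to find, with high probability, a tree that is optimal to within $\varepsilon$ at every edge. Nothing is assumed about the graph of the distribution. The score can be any continuous symmetric function of the bivariate copula, such as the magnitude of Spearman's rho or the best expected log-likelihood over a mix of standard families with bounded parameters. The algorithm uses fast matrix multiplication and its constants are very large. Finally, if only the bivariate margins are totally positive, the randomized Strong Exponential Time Hypothesis rules out any exponent below two that is independent of $\varepsilon$.

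## 1 Introduction

Copulas [Joe, 1997, Nelsen, 2007] describe the dependence between real-valued variables separately from their marginal behavior. In high dimension they are usually assembled from bivariate pieces, and the basic construction places one copula on each edge of a tree [Kirshner, 2007, Elidan, 2010]. The tree is chosen as in Chow and Liu [1968]: every pair of variables receives a score, and a maximum spanning tree is returned. With $d$ variables, this takes on the order of $d^2$ likelihood maximizations.

Elidan [2012] proposed replacing each maximization by Spearman's $\rho_s$. Tenzer and Elidan [2013, 2016] justified this for concordance-ordered families with a totally positive (TP2) density, and their speedy model selection (SMS) method chooses between several families using precomputed curves. SMS makes each pair much cheaper. As its authors point out, however, it leaves the growth in $d$ unchanged. Total positivity thus reduces the cost of a single score. Can it also remove the need to score every pair?

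Known ways of avoiding the quadratic cost are of three kinds. Some need sparse data [Meila, 1999] or few large correlations [Valiant, 2015, Shwartz and Nadler, 2015, Karppa et al., 2018]. Others need a tree-like graph [Lugosi et al., 2021], or rest on a heuristic neighbor search [Peixoto, 2024]. Finally, general approximate nearest neighbor methods [Har-Peled et al., 2012, Alman et al., 2016] have an exponent that tends to two as the accuracy improves, and this is conditionally unavoidable [Rubinstein, 2018]. A totally positive distribution can have any graph, any number of hidden variables, and strong correlation between all pairs. None of these guarantees gives a fixed exponent below two for such distributions.

In this work we show that total positivity is enough by itself, provided that it holds jointly.

First, we prove that an MTP2 distribution cannot use a few latent factors in many different ways (Theorem 3.3). As in the argument of Tenzer and Elidan [2013], the starting point is the supermodularity of the log-density. We apply it to all lattice combinations of several coupled samples.

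Second, we give an $O(d^{1.8})$ algorithm that selects a near-optimal tree, at any fixed accuracy, for any density that is MTP2 up to reversal of variables (Theorem 4.1). The exponent does not depend on the accuracy. For standard families with bounded parameters, the algorithm also chooses a copula for each edge, and it comes within $\varepsilon$ per edge of the best mixed-family tree in expected log-likelihood (Corollary 4.6). This is the population version of the benchmark against which SMS was evaluated.

Third, we show that total positivity of every pair is not enough, assuming the randomized Strong Exponential Time Hypothesis (Theorem 5.1).

The results concern growth in $d$. We make no claim that the algorithm is practical.

## 2 Background

In this section we fix notation for scores and trees and recall the facts on total positivity that we need. Logarithms are natural, and $\vee,\wedge$ denote coordinatewise maximum and minimum.

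### 2.1 Copulas, Scores and Trees

Let $\mathbf X=(X_1,\dots,X_d)$ have a density, and let $U_i=F_i(X_i)$. The copula $C_{ij}$ is the distribution function of $(U_i,U_j)$. Bivariate copulas are 1-Lipschitz in each argument and form a compact set under $\|\cdot\|_\infty$.

**Definition 2.1:** A *score* is a continuous real function on this set that is unchanged when the two arguments of the copula are swapped. We write $Score(i,j)$ for its value at $C_{ij}$.

By compactness, a score is bounded and uniformly continuous. Examples are $|\rho_s|$, where $\rho_s(C)=12\iint C-3$, and the Schweizer–Wolff measure $12\iint|C-uv|$. Likelihood scores are treated in Section 4.5.

**Definition 2.2:** A spanning tree $T$ is *$\varepsilon$-optimal* if, for all $i\ne j$, every edge on the path of $T$ between $i$ and $j$ has score at least $Score(i,j)-\varepsilon$.

**Observation 2.3:** Let $T$ be $\varepsilon$-optimal and let $T'$ be any spanning tree. The total score of $T$ is at least that of $T'$ minus $\varepsilon(d-1)$. If every pair outside $T'$ scores more than $\varepsilon$ below each edge on its path in $T'$, then $T=T'$.

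**Proof:** The edges of $T$ with score at least $z-\varepsilon$ connect every pair with score at least $z$. They are therefore at least as numerous as the edges of $T'$ with score at least $z$. Comparing the sorted scores gives the first claim. For the second, suppose that $f\in T\setminus T'$. Some edge $e$ on the $T'$-path of $f$ joins the two components of $T-f$. Then $f$ lies on the $T$-path of $e$, so $Score(f)\ge Score(e)-\varepsilon$, a contradiction. ∎

### 2.2 Total Positivity

**Definition 2.4:** A density or probability mass function $\mu$ is *MTP2* if
$$\mu(x\vee y)\,\mu(x\wedge y)\ge\mu(x)\,\mu(y)\quad\text{for all }x,y.$$
In two dimensions this is called TP2, and the reverse inequality is called RR2. We call $\mathbf X$ *signed MTP2* if it becomes MTP2 after some of the $X_i$ are replaced by $-X_i$.

Products and marginals of MTP2 functions are MTP2 [Karlin and Rinott, 1980]. The signed class therefore contains all trees of TP2 and RR2 copulas, all normalized products of TP2 factors on an arbitrary graph, and all marginals of these. It also contains the Gaussian copulas whose precision matrix has no positive off-diagonal entry. See Fallat et al. [2017] and Lauritzen et al. [2019] for its role in graphical modeling.

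The four functions theorem [Karlin and Rinott, 1980] gives $P(A)P(B)\le P(A\vee B)P(A\wedge B)$ for an MTP2 law and boxes $A,B$. This has the following immediate consequence.

**Observation 2.5:** Any finite list of indicators of the form $1[X_j>z]$ of an MTP2 vector is an MTP2 binary vector. Repetitions are allowed.

## 3 Total Positivity Limits the Effect of Side Information

Suppose that $Z$ consists of $h$ fair bits and that $Y_1,Y_2,\dots$ are its nontrivial parities. The functions $E[Y_j\mid Z]$ are then $2^h-1$ well-separated points of $L^2$. In this section we show that for an MTP2 vector only polynomially many such points are possible.

### 3.1 Random Sets and Submodular Functions

A set function $g$ is *submodular* if $g(R\cup R')+g(R\cap R')\le g(R)+g(R')$. If $g$ is also nonnegative, each term on the left is at most $g(R)+g(R')$.

**Lemma 3.1:** Let $g\ge0$ be submodular on the subsets of a finite set $L$. Suppose that every two elements of $L$ are separated by one of $H_1,\dots,H_k\subseteq L$. Then a uniformly random $R\subseteq L$ satisfies
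$$E\,g(R)\le\tfrac12\big(g(\emptyset)+g(L)\big)+\sum_{l=1}^k\big(g(H_l)+g(L\setminus H_l)\big).$$

**Proof:** For any $R$ and $H$, we have
$$g(R\cap H)\le g(R)+g(H)-g(R\cup H),\qquad g(R\setminus H)\le g(R\cup H)+g(L\setminus H).$$
The second inequality uses $R\setminus H=(R\cup H)\cap(L\setminus H)$. Adding the two gives
$$g(R\cap H)+g(R\setminus H)\le g(R)+g(H)+g(L\setminus H).\tag{1}$$

Let $R_l$ contain each atom of the partition generated by $H_1,\dots,H_l$ independently with probability $1/2$. Thus $R_0$ is $\emptyset$ or $L$, and $R_k$ is uniform. If $R,R'$ are independent copies of $R_{l-1}$, then $R_l$ has the law of $(R\cap H_l)\cup(R'\setminus H_l)$. Hence
$$E\,g(R_l)\le E\,g(R\cap H_l)+E\,g(R\setminus H_l).$$
Apply (1) and sum over $l$. ∎

### 3.2 Coupled Samples Produce Few Patterns

Let $\nu_1,\dots,\nu_k$ be distributions on $\{0,1\}^m$. We sample them together, one coordinate at a time, from shared independent uniform variables $W_1,\dots,W_m$:
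$$Y_i^l=1[W_i\le p_i^l],\qquad p_i^l=\nu_l(y_i=1\mid y_{<i}=Y^l_{<i}).$$
Then $Y^l\sim\nu_l$. For two measures, couplings of this kind appear in transport proofs of the four functions theorem [Gozlan et al., 2021].

The *pattern* of coordinate $i$ is $A_i=\{l:Y_i^l=1\}\subseteq[k]$. We call a pattern *new at $i$* if it differs from $\emptyset$, $[k]$ and $A_1,\dots,A_{i-1}$.

**Lemma 3.2:** If $\mu$ is MTP2 and $K=\sum_l KL(\nu_l\|\mu)<\infty$, then
$$\sum_{i=1}^m P(A_i\text{ is new at }i)\le\sqrt{10\,mk^3K}.$$

**Proof:** We assign a cost to each lattice combination of the samples. We show that a random combination is cheap, and then that new patterns would make it expensive.

**The cost.** Let $\mathcal U$ range over the families of subsets of $[k]$ that are closed under taking supersets, contain $[k]$, and omit $\emptyset$. Put
$$Y_i^{\mathcal U}=1[A_i\in\mathcal U],\qquad p_i^{\mathcal U}=P(A_i\in\mathcal U\mid W_{<i}).$$
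The support of $\mu$ is closed under $\vee$ and $\wedge$, so it almost surely contains $Y^{\mathcal U}=\bigvee_{A\in\mathcal U}\bigwedge_{l\in A}Y^l$. With $H_b$ the binary entropy and $kl$ the binary divergence, the chain rule gives
$$\Phi(\mathcal U):=E[-\log\mu(Y^{\mathcal U})]-\sum_iE\,H_b(p_i^{\mathcal U})
=\sum_iE\,kl\big(p_i^{\mathcal U}\,\big\|\,\mu(y_i=1\mid Y^{\mathcal U}_{<i})\big)\ge0.\tag{2}$$

Given $W_{<i}$, the event $A_i\in\mathcal U$ is an initial interval of values of $W_i$. Union and intersection of families therefore act as maximum and minimum on both $Y^{\mathcal U}$ and $p_i^{\mathcal U}$. It follows that the entropy term in (2) is modular. The first term is submodular because $\mu$ is MTP2. Thus $\Phi$ is submodular.

**Upper bound.** For $\mathcal D_l=\{A:l\in A\}$ we have $\Phi(\mathcal D_l)=KL(\nu_l\|\mu)$. For $B\subseteq[k]$, let $\mathcal T_{B,r}=\{A:|A\cap B|\ge r\}$, and write $\mathcal T_r=\mathcal T_{[k],r}$. A sorting network, whose comparisons replace two families by their union and intersection, turns $(\mathcal D_l)_{l\in B}$ into $(\mathcal T_{B,r})_{1\le r\le|B|}$. Consequently,
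$$\sum_{r=1}^{|B|}\Phi(\mathcal T_{B,r})\le K.\tag{3}$$

Fix $1\le r<k$, and let $L$ be the collection of $r$-element subsets of $[k]$. For $R\subseteq L$, set $g(R)=\Phi(\mathcal T_{r+1}\cup R)$. This function is nonnegative and submodular. By (3), $g(\emptyset)+g(L)\le K$, and for every $\mathcal U$,
$$g(\mathcal U\cap L)=\Phi\big((\mathcal U\cap\mathcal T_r)\cup\mathcal T_{r+1}\big)\le\Phi(\mathcal U)+K.$$
The sets $H_l=\mathcal D_l\cap L$ separate the elements of $L$, and $L\setminus H_l=\mathcal T_{[k]\setminus\{l\},r}\cap L$. Hence $g(H_l)$ and $g(L\setminus H_l)$ are both at most $2K$. Lemma 3.1 gives $E\,g(R)\le5kK$ for a uniform $R\subseteq L$ independent of $W$.

**Lower bound.** Given $W_{<i}$, the possible values of $A_i$ form a chain. At most one of them, say $A$, lies in $L$. Let $\Delta_{i,r}$ be its conditional probability if it exists and is new at $i$, and zero otherwise.

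Suppose that $\Delta_{i,r}>0$, and let $\mathcal U=\mathcal T_{r+1}\cup R$. Changing whether $A\in R$ leaves $Y^{\mathcal U}_{<i}$ unchanged but moves $p_i^{\mathcal U}$ by $\Delta_{i,r}$. Since $kl(p\|p')\ge2(p-p')^2$, the $i$th divergence in (2), averaged over these two choices, is at least $\Delta_{i,r}^2/2$. Therefore
$$\sum_iE\Delta_{i,r}^2\le10kK.$$
The sum in the lemma equals $\sum_{i,r}E\Delta_{i,r}$. By Cauchy–Schwarz, it is at most $\sqrt{mk\cdot10k^2K}$. ∎

### 3.3 A Polynomial Bound

We can now prove the structural theorem. Below, $c$ denotes an absolute constant that may change between statements.

**Theorem 3.3:** Let $Y\in\{0,1\}^n$ be MTP2, and let $Z$ be any random element with mutual information $I(Y;Z)\le h$, where $h\ge2$. If the functions $E[Y_j\mid Z]$ are pairwise at $L^2$ distance at least $\varepsilon\in(0,1]$, then
$$n\le(h/\varepsilon)^{c/\varepsilon^2}.$$

**Proof:** Assume $n\ge2$, and let $\mu$ be the law of $Y$. Draw $k=\lceil3\varepsilon^{-4}\log n\rceil$ independent values of $Z$, and let $\nu_1,\dots,\nu_k$ be the corresponding conditional laws of $Y$. Put $f_j=(\nu_l(y_j=1))_{l\le k}$, and give $\mathbb R^k$ the root mean square norm.

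By Hoeffding's inequality, the $f_j$ are pairwise at distance at least $\varepsilon/2$ with probability at least $3/4$. By Markov's inequality, $\sum_lKL(\nu_l\|\mu)\le2kh$ with probability at least $1/2$. Fix values for which both hold.

Let $m=\lceil20k^4h(16/\varepsilon)^2\rceil$, and draw indices $j_1,\dots,j_m$ independently and uniformly from $[n]$. Passing to these coordinates preserves MTP2 and does not increase divergence. By Lemma 3.2, the average probability of a new pattern is at most $\varepsilon/16$. Hence there are a position $i$ and a fixed prefix $j_1,\dots,j_{i-1}$ such that a uniform index $j$, placed next, produces a new pattern with probability at most $\varepsilon/16$.

Let $\xi_j\in\{0,1\}^k$ be the indicator vector of that pattern, using the same $W_1,\dots,W_i$ for every $j$. Then $E\xi_j=f_j$. Let $\xi_j'$ be zero if the pattern is new, and $\xi_j$ otherwise. For fixed $W$, the vectors $\xi_j'$ take at most $m+1$ values as $j$ varies.

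We finish with Maurey's sampling argument [Pisier, 1981]. Let $\bar\xi_j$ be the average of $\xi_j'$ over $r=\lceil64/\varepsilon^2\rceil$ independent copies of $W$. Averaging also over $j$,
$$E\|\bar\xi_j-f_j\|\le\frac1{2\sqrt r}+\frac\varepsilon{16}\le\frac\varepsilon8.$$
For some choice of the copies, at least $n/2$ indices therefore satisfy $\|\bar\xi_j-f_j\|<\varepsilon/4$. Their averages $\bar\xi_j$ are distinct, so $n\le2(m+1)^r$. This gives
$$\log n=O\big(\varepsilon^{-2}[\log(h/\varepsilon)+\log(1+\log n)]\big),$$
which implies the stated bound. ∎

The algorithm uses total positivity only through the following geometric consequence.

**Corollary 3.4:** Let $Y$ be a binary vector that is MTP2 after some coordinates are complemented. Let $\Pi$ be the orthogonal projection in $L^2$ onto a space of functions of $Y$ of dimension at most $m$, where $m\ge2$. For $0<\varepsilon\le1$, the coordinates split into at most $(m/\varepsilon)^{c/\varepsilon^2}$ classes, with $\|\Pi Y_i-\Pi Y_j\|\le\varepsilon$ inside each class.

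**Proof:** Let $\zeta$ be the random vector formed by an orthonormal basis of the space. Put $Z=\zeta+G$, where $G$ is an independent standard Gaussian vector. The covariance of $Z$ is at most twice the identity, so $I(Y;Z)\le\frac m2\log2\le m$. For a unit vector $v$,
$$E[(Y_i-Y_j)\,v\cdot\zeta]=E\big[E(Y_i-Y_j\mid Z)\,v\cdot Z\big]\le\sqrt2\,\|E(Y_i-Y_j\mid Z)\|.$$
The supremum of the left side over $v$ is $\|\Pi Y_i-\Pi Y_j\|$.

Treat the complemented and uncomplemented coordinates separately. In each group, take a maximal set whose conditional means are $\varepsilon/3$-separated, and assign each coordinate to the nearest member. Theorem 3.3 bounds the size of this set. ∎

The exponent in Theorem 3.3 must grow as $\varepsilon$ decreases.

**Example 3.5:** Let $Z$ be uniform on the binary $r\times m$ arrays satisfying $Z_{l,a}\ge Z_{l+1,b}$ for all $l,a,b$. These arrays form a lattice with at most $r2^m$ elements. For each $\mathbf a\in[m]^r$, let $Y_{\mathbf a}$ be a Bernoulli variable with mean $r^{-1}\sum_lZ_{l,a_l}$, independently given $Z$. Each mean commutes with $\vee$ and $\wedge$, so $(Z,Y)$ is MTP2. We have $I(Y;Z)\le m+\log r$, while the $m^r$ conditional means are $(2r^3)^{-1/2}$-separated.

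## 4 Selecting a Tree in Subquadratic Time

We now turn the structural theorem into an algorithm. Time is measured in arithmetic operations, and $\omega$ denotes the exponent of matrix multiplication.

**Theorem 4.1:** Fix a score and $\varepsilon,\delta\in(0,1)$. There is a randomized algorithm that, for every signed MTP2 density on $\mathbb R^d$, uses the ranks of $O(\log d)$ independent samples, runs in time
$$O\big(d^{1+\omega/3+\delta}\big),$$
and returns an $\varepsilon$-optimal tree with probability at least $1-1/d$. The implied constants depend only on the score, $\varepsilon$ and $\delta$.

Since $\omega<2.376$ [Coppersmith and Winograd, 1990], a small $\delta$ gives $O(d^{1.8})$. The recently announced bound $\omega\le9/4$ [OpenAI, 2026] would give the exponent $1.75+\delta$, but we do not rely on it.

The algorithm writes each variable as a short combination of sampled variables plus a residual. A residual has few large correlations, and known techniques find them. The difficulty lies in searching the short combinations, and this is where Corollary 3.4 is needed.

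### 4.1 Rank Features

Choose $\eta\in(0,1/2]$ so that copulas at distance at most $8\eta$ have scores within $\varepsilon/5$. Define the constants
$$q=\lceil1/\eta\rceil,\quad\Lambda=1+\lceil8/\delta\rceil,\quad\sigma=\eta^\Lambda,\quad\tau=\eta\sigma,\quad\alpha=\tau^2/256,\quad k=\lceil q/\sigma^2\rceil,$$
and let $s=\lceil d^{1/3}\rceil$. The notation $\tilde O$ hides powers of $\log d$. We may assume that $d$ exceeds any given constant, since otherwise we can score all pairs directly.

The *features* of variable $j$ are
$$x_{j,t}=1[U_j>t/(q+1)],\qquad t\in[q],$$
regarded as vectors in $L^2$. By Observation 2.5, Corollary 3.4 applies to them.

Given $M$ samples, define $\hat x_{j,t}\in\{0,1\}^M$ by replacing $U_j$ with its rank divided by $M$. Inner products in $\mathbb R^M$ are averages over the samples, and hats extend linearly to combinations of features. The rank-based and true indicators are nested, so their disagreement is the difference of their counts. Hoeffding's inequality thus shows that $M=O(\alpha^{-2}\log(qd))$ samples give, with probability at least $1-d^{-2}$,
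$$|\langle\hat x,\hat y\rangle-\langle x,y\rangle|\le\alpha/4\quad\text{for all features }x,y.\tag{4}$$
We assume (4) from now on.

The array $(\langle x_{i,t},x_{j,t'}\rangle)_{t,t'}$ lists the survival function of $C_{ij}$ on a grid. If two such arrays are entrywise within $z$, the copulas are within $z+2\eta$.

To estimate a score, round the empirical array to multiples of $\eta$. Then look up the score of some copula whose array is within $\eta$ of the result. That copula is within $4\eta$ of $C_{ij}$, so the estimate has error at most $\varepsilon/5$. The lookup table is finite and independent of the data. It plays the part of the characteristic curves of SMS.

### 4.2 Covering Correlated Pairs

A *state* $(J,u)$ consists of a nonempty set $J$ of at most $s$ variables and vectors $u_1,\dots,u_q$, each a convex combination of features and zero. Write $b_{j,t}=x_{j,t}-u_t$. Both $b_{j,t}$ and $\hat b_{j,t}$ have norm at most one. For $j_0\in J$, define
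$$Cap(j_0,t)=\{j\in J:\langle\hat b_{j,t},\hat b_{j_0,t}\rangle\ge\alpha\}.$$

The next lemma covers correlated pairs by caps with little overlap. Its proof draws on the link between expansion and the number of large eigenvalues [Arora et al., 2015], and on the $p$-norm maximization used in extremal combinatorics [Keevash et al., 2014].

**Lemma 4.2:** Fix a constant $\gamma\in(0,1/2)$, a state $(J,u)$, an index $t$, and a sign $\varsigma$. Let $S$ be a set of at most $s$ features. Let $\mathcal E\subseteq S\times J$ consist of pairs $(a,j)$ with $\varsigma\langle\hat a,\hat b_{j,t}\rangle\ge\tau$. For sufficiently large $s$, we can cover $\mathcal E$ in time $\tilde O(s|J|^2)$ by pieces $S'\times J'$ such that:

- each $J'$ lies in some $Cap(j_0,t)$;
- each element of $S$ or $J$ belongs to $O(s^{5\gamma}\log s)$ pieces.

**Proof:** We drop $t$ from the notation and put $\theta=s^{-5\gamma}$. The procedure works in phases. At the start of a phase, let $\mathcal E_0$ be the bipartite graph of uncovered pairs. Record its degrees $\deg(v)$ and discard isolated vertices.

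A *core* for $j_0$ is a nonempty vertex set $S'\cup J'$, with $J'\subseteq Cap(j_0)$, inside which every vertex $v$ has at least $\theta\deg(v)$ currently uncovered edges. A union of cores is a core. The largest one is found in time $O(s|J|)$ by repeatedly deleting vertices that violate the condition.

For each $j_0$ in turn, output its largest core, if there is one, and mark its edges covered. No core for $j_0$ exists for the rest of the phase. A vertex joins at most $1/\theta$ pieces in a phase, so it suffices to show that each phase covers at least half of $\mathcal E_0$.

Suppose instead that the remaining set $\mathcal E'$ has $\nu(\mathcal E')\ge1/2$, where $\nu$ is uniform on $\mathcal E_0$ with marginals $\nu_1,\nu_2$. We will construct a core.

**Reweighting the edges.** Let $p=2/(1+\gamma)$, with conjugate exponent $p'=2/(1-\gamma)$. Choose $f,g\ge0$ of norm one in $L^p(\nu_1)$ and $L^p(\nu_2)$ to maximize
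$$\lambda=\sum_{(a,j)\in\mathcal E'}\nu(a,j)f(a)g(j).$$
Constant functions show that $\lambda\ge1/2$. Define a distribution on $\mathcal E'$ by $\pi(a,j)=\nu(a,j)f(a)g(j)/\lambda$. The equality case of Hölder's inequality shows that its marginals are $\pi_1=f^p\nu_1$ and $\pi_2=g^p\nu_2$. Maximality, applied to $f|\varphi|$ and $g|\psi|$, now gives
$$E_\pi[\varphi(a)\psi(j)]\le\|\varphi\|_{L^p(\pi_1)}\|\psi\|_{L^p(\pi_2)}.$$
Thus the operator $\Gamma\psi(a)=E_\pi[\psi(j)\mid a]$ and its adjoint are contractions from $L^p$ to $L^{p'}$.

**Few large singular values.** Let $\kappa=p'/p>1$. For $z\ge p$, Jensen's inequality gives $|\Gamma\psi|^{z/p}\le\Gamma|\psi|^{z/p}$. Hence $\Gamma$, and likewise $\Gamma^*$, is a contraction from $L^z$ to $L^{\kappa z}$.

Take the least $n$ with $\kappa^{2n}\ge\log s$, and put $z=2\kappa^{2n}$. On the support of $\pi_2$,
$$|(\Gamma^*\Gamma)^n\psi(j)|\le\pi_2(j)^{-1/z}\|\psi\|_2.$$
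Let $\lambda_l$ be the singular values of $\Gamma$. Computing the Hilbert–Schmidt norm of $(\Gamma^*\Gamma)^n$ row by row, and then using concavity, gives
$$\sum_l\lambda_l^{4n}\le\sum_j\pi_2(j)^{1-2/z}\le s^{2/z}\le e.$$
Since $n=O(\log\log s)$, at most $e(8/\tau)^{4n}=(\log s)^{O(1)}$ singular values are $\tau/8$ or larger.

**A heavy cap.** Let $\varphi_l,\psi_l$ be the singular functions. Let $\Pi$ project onto the span of the vectors $E_\pi[\varphi_l(a)a]$ with $\lambda_l\ge\tau/8$. By Cauchy–Schwarz and Bessel's inequality,
$$\big|E_\pi\langle a,(I-\Pi)b_j\rangle\big|
=\Big|\sum_l\lambda_l\big\langle(I-\Pi)E_\pi[\varphi_l(a)a],\,E_\pi[\psi_l(j)b_j]\big\rangle\Big|\le\tau/8.$$
By (4), $\varsigma\langle a,b_j\rangle\ge\tau/2$ on $\mathcal E'$. It follows that $E_\pi\|\Pi b_j\|\ge3\tau/8$. The set on which $\|\Pi b_j\|\ge\tau/4$ therefore has mass at least $\tau/8$.

The $b_j$ are features translated by a common vector. Corollary 3.4 splits this set into $(\log s)^{O(1)}$ classes of projected diameter at most $\tau/8$. One class $J_1$ has mass at least $(\log s)^{-O(1)}$, and the $\pi_2$-mean of $b_j$ over $J_1$ has norm at least $\tau/8$.

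Two independent draws from $J_1$ thus have expected inner product at least $\tau^2/64=4\alpha$. For some $j_0\in J_1$, a fraction at least $2\alpha$ of the mass of $J_1$ satisfies $\langle b_j,b_{j_0}\rangle\ge2\alpha$. By (4), these indices belong to $Cap(j_0)$. Hence
$$w:=\pi_2(Cap(j_0))\ge(\log s)^{-O(1)}.$$

**From weights to a core.** Let $g_0=g\,1_{Cap(j_0)}$. Then $\sum_{\mathcal E'}\nu fg_0=\lambda w\ge w/2$. Every atom of $\nu_1$ and $\nu_2$ is at least $s^{-2}$, so $f^p,g^p\le s^2$. Since $(2-p)/p=\gamma$,
$$E_{\nu_1}f^2+E_{\nu_2}g_0^2\le2s^{2\gamma}.$$
Write $fg_0$ as the product of the minimum and the maximum. Cauchy–Schwarz then gives, for large $s$,
$$\sum_{\mathcal E'}\nu\min(f^2,g_0^2)\ge\frac{w^2}{8s^{2\gamma}}>\theta\big(E_{\nu_1}f^2+E_{\nu_2}g_0^2\big).$$
Both outer expressions are integrals over level sets. Some $S'=\{f^2>y\}$ and $J'=\{g_0^2>y\}$ therefore satisfy
$$\nu\big(\mathcal E'\cap(S'\times J')\big)>\theta\big(\nu_1(S')+\nu_2(J')\big).$$
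Deleting a vertex that violates the core condition preserves this strict inequality. The deletions must then stop at a nonempty set. This is a core for $j_0$, a contradiction. ∎

### 4.3 Searching Short Combinations

We now apply the covering recursively. As in data-dependent hashing [Andoni and Razenshteyn, 2015], moving the origin toward a cap shortens the vectors in it, and this bounds the depth.

For a set $P$ of features, say that variables $j,j'$ *match on $P$* if
$$|\langle\hat a,\hat x_{j,t}-\hat x_{j',t}\rangle|\le2\tau\quad\text{for all }a\in P,\ t\in[q].$$

**Lemma 4.3:** Let $S$ be a set of at most $s$ features and $G$ a set of at most $s$ variables. After preprocessing in time $\tilde O(s^{3+\delta})$, any query $P\subseteq S$ with $|P|\le k$ can be answered in time $O(s^\delta)$. The answer consists of pointers to $O(s^\delta)$ stored subsets of $G$, called cells. Every $j\in G$ lies in a returned cell in which at least half of the members match $j$ on $P$.

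**Proof:** We build a rooted tree of states, starting at $(G,0)$. Each child of $(J,u)$ has a variable set contained in some $Cap(j_0,t)$, and replaces $u_t$ by $(1-\alpha)u_t+\alpha x_{j_0,t}$. For every $j$ in that child,
$$\|\hat b_{j,t}-\alpha\hat b_{j_0,t}\|^2\le\|\hat b_{j,t}\|^2-\alpha^2.$$
The depth is therefore at most $D=\lceil q/\alpha^2\rceil$. Put $\gamma=\delta/(6D)$ and $\beta=\tau^2/(8kq)$. There are two kinds of children.

**Compulsory children.** Start with $Q=J$. While $Q$ is nonempty and some cap contains at least $\beta|Q|$ of its members, remove these members and make them a child. This creates $O(\log s)$ children. The remaining set $Q$ is the cell of the node.

For $a\in S$, an index $t$ and a sign $\varsigma$, let
$$N(a,t,\varsigma)=\{j\in Q:\varsigma\langle\hat a,\hat b_{j,t}\rangle\ge\tau\}.$$
If this set is nonempty, the mean of $\hat b_{j,t}$ over it has norm at least $\tau$. The average inner product within the set is then at least $\tau^2$, so some cap contains a fraction at least $\tau^2-\alpha\ge\tau^2/2$ of it. The stopping rule implies
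$$|N(a,t,\varsigma)|\le|Q|/(4kq).\tag{5}$$

**Optional children.** For each $t$ and $\varsigma$, apply Lemma 4.2 to the pairs $(a,j)$ with $j\in N(a,t,\varsigma)$. A piece $S'\times J'$ becomes a child with variable set $J'$ and label $S'$. For each $a$, store the list of children whose label contains it.

**Queries.** A query starts at the root. At every visited node it returns the cell, if nonempty. It then visits all compulsory children and all optional children whose label meets $P$.

Consider a deepest visited node that contains a given $j$. Here $j$ lies in $Q$ and in none of the sets $N(a,t,\varsigma)$ with $a\in P$, since otherwise a visited child would contain it. By (5), at least half of $Q$ also avoids these at most $2kq$ sets. All such members match $j$ on $P$.

**Cost.** At each node, a query visits $O(s^{5\gamma}\log s)$ children, and the same bound holds for the number of children containing a given variable. Over $D$ levels, both counts multiply to $O(s^\delta)$. In particular, the sizes $|J|$ sum to $O(s^{1+\delta})$. Processing a node takes time $\tilde O(s|J|^2)\le\tilde O(s^2|J|)$, which proves the bound. ∎

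### 4.4 From Representative Pairs to a Tree

The residuals are handled by a variant of the outlier correlation method of Valiant [2015]. It needs no positivity assumption, and a proof is given in the Appendix.

**Lemma 4.4:** Suppose that we are given at most $qd$ vectors $r\in\mathbb R^M$ of norm at most one, and a set of empirical features. Suppose that each $r$ has $|\langle r,\hat x\rangle|>\sigma$ for at most $N_0$ of these features, where $d^{2/3}\le N_0=\tilde O(d^{2/3})$ is known. Then, with probability at least $1-d^{-3}$, we can list exactly the pairs with $|\langle r,\hat x\rangle|\ge\eta$ in time $O(d^{1+\omega/3+\delta})$.

**Lemma 4.5:** Given disjoint nonempty sets of variables $A,B$, we can compute a list of pairs in $A\times B$ in time $O(d^{1+\omega/3+\delta})$ with the following property. With probability at least $1-d^{-2}$, for every $(i,j)\in A\times B$ some listed pair $(i,j')$ satisfies
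$$\|C_{ij}-C_{ij'}\|_\infty\le8\eta.$$

**Proof:** Form $S$ by drawing $s$ features of $B$ independently and uniformly.

**Decomposition.** Apply matching pursuit [Mallat and Zhang, 1993] to each feature of $A$. Start with $r=\hat x_{i,t}$. While some $a\in S$ has $|\langle r,\hat a\rangle|>\sigma$, subtract $\sigma\,\mathrm{sign}(\langle r,\hat a\rangle)\,\hat a$ from $r$. Each step lowers $\|r\|^2$ by at least $\sigma^2$, so there are at most $\sigma^{-2}$ steps. In total time $\tilde O(ds)$ we obtain
$$\hat x_{i,t}=r_{i,t}+\sum_{a\in P_i}c_{i,t,a}\hat a,\qquad\sum_a|c_{i,t,a}|\le1/\sigma,\qquad|P_i|\le k.\tag{6}$$

Before $S$ is drawn, there are at most $qd(2qd+1)^{\sigma^{-2}}$ possible residuals. Suppose that one of them has inner product of magnitude above $\sigma$ with more than $N_0$ features of $B$. The probability that $S$ misses all of these is at most $\exp(-sN_0/(qd))$. A union bound gives the hypothesis of Lemma 4.4, with $N_0=O(d^{2/3}\log d)$, except with probability $d^{-3}$.

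Call $j\in B$ *exceptional for $i$* if $|\langle r_{i,t},\hat x_{j,t'}\rangle|\ge\eta$ for some $t,t'$. Use Lemma 4.4 to list all exceptional pairs. There are at most $qN_0$ for each $i$.

**The other pairs.** Split $B$ into at most $\lceil d/s\rceil$ groups of size at most $s$. Preprocess each by Lemma 4.3, at total cost $\tilde O(ds^{2+\delta})$.

For every $i\in A$ and every group $G$, query $P_i$. Let $o$ be the number of members of $G$ that are exceptional for $i$. From each returned cell, draw $\lceil12(1+o)\log d\rceil$ uniform members $j'$ and list the pairs $(i,j')$. This takes total time $\tilde O(d(d/s+N_0)s^\delta)$. Both costs are $O(d^{5/3+\delta})$, which is within the stated bound because $\omega\ge2$.

**Correctness.** An exceptional pair is itself listed. For any other $(i,j)$, let $Q\ni j$ be the cell supplied by Lemma 4.3. The number of its members that match $j$ and are not exceptional is at least
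$$\max(1,|Q|/2-o)\ge\frac{|Q|}{2(1+o)}.$$
Some such $j'$ is drawn, except with probability $d^{-6}$. By (6),
$$|\langle\hat x_{i,t},\hat x_{j,t'}-\hat x_{j',t'}\rangle|\le2\eta+2\tau/\sigma=4\eta\quad\text{for all }t,t'.$$
By (4), the two population arrays are within $6\eta$, so the copulas are within $8\eta$. A union bound completes the proof. ∎

**Proof of Theorem 4.1:** We grow a forest by lowering a threshold, as in Har-Peled et al. [2012]. Let $z$ descend through the multiples of $\varepsilon/5$, from above the maximum of the score to below its minimum minus $\varepsilon$. There are $O(1)$ thresholds. At each one, declare all current components *live* and repeat the following round until none is live.

- Number the live components in binary. For each bit position, split their variables into two sets according to that bit. If both sets are nonempty, apply Lemma 4.5 in both orders.
- Scan the listed pairs. Add a pair to the forest if its estimated score is at least $z$ and it creates no cycle.
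- Keep the merged components live, and declare the others dead.

Each round at least halves the number of live components. There are thus $O(\log^2d)$ calls to Lemma 4.5, each with fresh randomness. With probability at least $1-1/d$, (4) holds and all calls succeed. Running the construction with $\delta/2$ in place of $\delta$ absorbs the logarithmic factors in the time.

Call a pair *strong* if its score is at least $z+2\varepsilon/5$. We claim that no strong pair leaves a dead component. Inductively, a strong pair $(i,j)$ that leaves a live component ends in another live component. Some call has $i\in A$ and $j\in B$, and lists a pair $(i,j')$ with estimated score at least $z$. The component of $i$ therefore takes part in a merge and does not die in this round. This proves the claim.

When threshold $z$ is finished, all strong pairs are connected, and all edges of the forest have true score at least $z-\varepsilon/5$. For a given pair $(i,j)$, take the largest threshold at which it is strong. Then $z>Score(i,j)-3\varepsilon/5$, so every edge on its path has score above $Score(i,j)-\varepsilon$. ∎

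### 4.5 Mixing Copula Families

Let $\ell(u)=-\log(u(1-u))$. Call a nonempty collection $\mathcal C$ of continuous copula densities on $(0,1)^2$ *admissible* if it is closed under swapping the arguments, each member is TP2 or RR2, and for some constant $B_0$,
$$|\log c(u,v)|\le B_0\big(\ell(u)+\ell(v)\big)\quad\text{for all }c\in\mathcal C.$$

The Gaussian copulas with correlation bounded away from $\pm1$ are admissible. So are the Frank, Gumbel and positively dependent Clayton copulas with bounded parameters, and so is the union of these families. Their TP2 or RR2 property is standard [Joe, 1997], and the logarithmic bound follows directly from their density formulas.

Lemma 7.1 shows that the maps $C\mapsto\int\log c\,dC$, for $c\in\mathcal C$, are uniformly equicontinuous. Hence
$$Score(C)=\sup_{c\in\mathcal C}\int\log c\,dC$$
is a score. The lookup table can also store a near-maximizing $c$ for each entry. Theorem 4.1 and Observation 2.3, applied with a smaller $\varepsilon$, give the following.

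**Corollary 4.6:** Fix an admissible $\mathcal C$ and $\varepsilon>0$. For every signed MTP2 density, $O(\log d)$ samples and $O(d^{1.8})$ time suffice to select a tree and a member of $\mathcal C$ for each edge. With probability at least $1-1/d$, the expected copula log-likelihood is within $\varepsilon(d-1)$ of the supremum over all such models.

The true bivariate copulas need not belong to $\mathcal C$. If they do, the score is their mutual information, and the output is a near-optimal Chow–Liu tree.

## 5 Pairwise Total Positivity Is Not Enough

The monotonicity theorem of Tenzer and Elidan [2013] needs total positivity only of bivariate copulas. We now show that this weaker assumption is unlikely to suffice for Theorem 4.1.

The randomized Strong Exponential Time Hypothesis (SETH) states that for every $\delta>0$ there is a $k$ such that $k$-SAT on $n$ variables has no bounded-error algorithm running in time $O(2^{(1-\delta)n})$. Rubinstein [2018] derives the following consequence. For every $\delta>0$ there is an $\varepsilon_0\in(0,1]$ for which no $O(N^{2-\delta})$ algorithm finds a $(1+\varepsilon_0)$-approximate closest pair, in Hamming distance, between two sets of $N$ points in $\{0,1\}^{O(\log N)}$.

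**Theorem 5.1:** Assume randomized SETH, and use the score $|\rho_s|$. For every $\delta>0$ there is an $\varepsilon>0$ with the following property. No algorithm that reads samples and runs in time $O(d^{2-\delta})$ returns an $\varepsilon$-optimal tree with probability at least $2/3$ for every Gaussian copula with all pairwise correlations in $[1/4,3/4]$.

Every bivariate margin of these copulas is TP2.

**Proof:** Take $\varepsilon_0$ for $\delta/2$ in Rubinstein's theorem, and let $A,B$ be the two sets of points. Distance zero can be detected by sorting. We try each of the $O(\log N)$ other values $D$ for the minimum distance.

We use the random parities of Kushilevitz et al. [2000]. Draw $m=O(\varepsilon_0^{-2}\log N)$ sets of coordinates, including each coordinate independently with probability $1/(4D)$. For a point $v$, let $y_v\in\{\pm m^{-1/2}\}^m$ record its parities on these sets. With probability $1-o(1)$, all pairs satisfy
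$$\Big|y_v\cdot y_{v'}-\big(1-\tfrac1{2D}\big)^{\mathrm{dist}(v,v')}\Big|\le\varepsilon_0/24.$$
The power in this expression is at least $1/2$ at distance $D$. At distance $(1+\varepsilon_0)D$ or more, it is smaller by at least $\frac12(1-e^{-\varepsilon_0/2})\ge\varepsilon_0/6$.

Using independent standard Gaussians $Z_0,Z_v\in\mathbb R$ and $\mathbf Z\in\mathbb R^m$, define $d=2N$ variables
$$X_v=\tfrac12\big(\sqrt2\,Z_0+y_v\cdot\mathbf Z+Z_v\big).$$
Their correlations are $(2+y_v\cdot y_{v'})/4\in[1/4,3/4]$, and each coordinate of a sample can be generated in polylogarithmic time.

For Gaussian correlation $r$, we have $\rho_s=(6/\pi)\arcsin(r/2)$, which has slope at least $3/\pi$. A pair at distance $D$ therefore outscores any pair at distance at least $(1+\varepsilon_0)D$ by at least $\varepsilon_0/(16\pi)$.

Take $\varepsilon=\varepsilon_0/60$ and consider the correct $D$. In an $\varepsilon$-optimal tree, the path joining a closest pair has an edge between $A$ and $B$. That edge must have distance below $(1+\varepsilon_0)D$. Checking all returned edges, and repeating a constant number of times, solves the closest pair problem in time $\tilde O(N^{2-\delta})$. This is a contradiction. ∎

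## 6 Summary and Future Work

We have shown that total positivity lowers the exponent of approximate tree selection. The reason is structural: for an MTP2 binary vector, limited side information yields only polynomially many well-separated conditional means. At any fixed accuracy, this leads to $O(d^{1.8})$ selection for every signed MTP2 density, whatever its graph, including selection from an admissible mix of copula families. Under randomized SETH, total positivity of the bivariate margins does not allow the same edgewise guarantee with a fixed exponent below two.

Several questions remain. Our constants grow very quickly as $\varepsilon$ decreases, and a practical version would need new ideas. The exponent may also be improvable. A natural target is $2\omega/3$, which is known for the light bulb problem of finding one correlated pair among otherwise independent bits [Karppa et al., 2018, Alman, 2019]. Finally, the best exponent in Theorem 3.3 lies between the orders $\varepsilon^{-2/3}$ and $\varepsilon^{-2}$, and we do not know its true order.

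## 7 Appendix

We first prove Lemma 4.4. The proof combines the amplification idea of Valiant [2015] with hashing and decoding in the manner of Pagh [2013].

**Proof of Lemma 4.4:** Let $p=\lceil\log d/((\Lambda-1)\log(1/\eta))\rceil$. Then
$$(\sigma/\eta)^p\le1/d,\qquad\eta^{-2p}=O(d^{\delta/4}).$$
Draw $n$ independent uniform $p$-tuples of sample indices. Lift each vector to $\mathbb R^n$ by multiplying its entries along each tuple. Let $e(r,\hat x)$ be the normalized inner product of the lifts. It has mean $\langle r,\hat x\rangle^p$. Its variance is at most $1/n$, because $\|r\|\le1$ and $\hat x$ is binary.

Give the features distinct binary labels of length $b=O(\log d)$. Assign each feature an independent random sign and one of $h=10N_0$ buckets, independently and uniformly. For each $r$, bucket and bit position, compute the signed sum of $e(r,\hat x)$ over the features in that bucket whose bit is one. Decode the bit as one if the sum has magnitude at least $\eta^p/2$. This yields one label for each $r$ and bucket, which we check directly.

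Fix a pair with $|\langle r,\hat x\rangle|\ge\eta$. With probability at least $0.9$, no other feature in its bucket has inner product of magnitude above $\sigma$ with $r$. The remaining error in each sum comes from the estimation error of the pair and from features with inner product of magnitude at most $\sigma$. Its second moment is at most
$$\frac1n+\frac{qd}h\Big(\sigma^{2p}+\frac1n\Big).$$
For $n=\lceil100b(1+qd/h)\eta^{-2p}\rceil$ and large $d$, this is at most $\eta^{2p}/(40b)$. Chebyshev's inequality and a union bound over the bits show that the pair is found with probability at least $0.8$. After $O(\log d)$ repetitions, all such pairs are found with the required probability.

For each bit, the sums form the product of a $qd\times n$ matrix and an $n\times h$ matrix, where $n=\tilde O(d^{1/3+\delta/4})\le h$. Forming the matrices takes time $\tilde O(dn)$, and checking the labels takes $\tilde O(dh)$. Multiplication in square blocks takes time $dh\,n^{\omega-2+o(1)}$. The total is $O(d^{1+\omega/3+\delta})$. ∎

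The last lemma is a quantitative form of the equivalence between the quadrant and supermodular orders that Tenzer and Elidan [2013] used.

**Lemma 7.1:** If $c$ belongs to an admissible collection and $\|C-C'\|_\infty\le z\le1/4$, then
$$\Big|\int\log c\,dC-\int\log c\,dC'\Big|=O\big(B_0z\log(1/z)\big),$$
with an absolute implied constant.

**Proof:** Let $\psi$ be $\log c$ with both arguments clipped to $[z,1-z]$. Under any copula, clipping changes the value on an event of probability at most $4z$, and by at most $2B_0(\ell(U)+\ell(V))$. The integral of $\ell(U)$ over such an event is at most $2\int_0^{2z}\ell=O(z\log(1/z))$, and likewise for $V$. It therefore suffices to treat $\psi$.

The function $\psi$ is continuous and either supermodular or submodular. Its rectangle increments define a measure $\chi$ of one sign, with total variation at most $4\|\psi\|_\infty\le8B_0\ell(z)$. Moreover,
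$$\psi(u,v)=\psi(u,1)+\psi(1,v)-\psi(1,1)+\chi([u,1]\times[v,1]).$$
Since $C$ and $C'$ have the same marginals, Fubini's theorem gives
$$\int\psi\,d(C-C')=\int(C-C')\,d\chi.$$
This has magnitude at most $8B_0z\ell(z)$. ∎
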